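# The Exact Order of Approximation of a Mapping and Its Derivatives on the Whole Input Space by Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine how well single hidden layer networks with $n$ hidden units approximate a mapping and its derivatives uniformly on all of $\mathbb R^r$, $r\ge2$. For every nonzero rapidly decreasing mapping, the best error has exact order $n^{-r/(2r-2)}$, with no logarithmic factor. The upper bound holds for derivatives of any order with the logistic, hyperbolic tangent and other common smooth activation functions, and for function values with the rectifier. The lower bound holds for all activation functions and unrestricted weights. We also find the exact orders in polynomially weighted uniform and Sobolev norms, and show that our smoothness condition on the activation function is sharp apart from a boundary case.*

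**Keywords**—Approximation rates, Derivatives, Unbounded domains, Discrepancy, Feedforward networks.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1990) (HSW) proved that single hidden layer networks can approximate a rapidly decreasing mapping $f:\mathbb R^r\to\mathbb R$ together with its derivatives, uniformly on each compact set. Their conditions on the activation function were later relaxed; see Hornik (1991) and Pinkus (1999). Rates on bounded sets were obtained by Barron (1993), Hornik, Stinchcombe, White, and Auer (1994), Yukich, Stinchcombe, and White (1995), Mhaskar (1996), Siegel and Xu (2020), and Siegel (2023), among others. Results of this kind do not control the network outside a region fixed in advance. That matters when the inputs have heavy tails, or when a controller or an iterated model leaves the region for which it was built.

Less is known on the whole space. Uniform approximation there is possible. Ito (1992) proved this for sigmoid activations, Ito (1994) treated derivatives, and van Nuland (2024) proved it for function values with a large class of activations. These theorems are qualitative. Neufeld and Schmocker (2024) treat derivatives in weighted spaces on noncompact domains, with weighted Sobolev rates of at best $n^{-1/2}$. For threshold units, the half-space discrepancy bound of Matoušek (1995) yields the rate $n^{-1/2-1/(2r)}$ for function values. We know of no result giving the true order on the whole space for an activation such as the logistic function.

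Consider the output functions
$$\Sigma_n(G)\equiv\Big\{g:\ g(x)=\sum_{j=1}^n\beta_jG(w_j\cdot x+b_j),\quad \beta_j,b_j\in\mathbb R,\ w_j\in\mathbb R^r\Big\}.$$
When $r\ge2$, each hidden unit is constant along hyperplanes, so it does not die out at infinity. The units must cancel one another at every distance from the origin. At large distances few of them overlap, and cancellation becomes difficult.

We show that this effect alone decides the order of approximation. For the usual smooth activations, every $m\geq0$, and every rapidly decreasing $f\ne0$,
$$\inf_{g\in\Sigma_n(G)}\ \max_{|\alpha|\le m}\ \sup_{x\in\mathbb R^r}|D^\alpha f(x)-D^\alpha g(x)|\ \asymp\ n^{-\frac12-\frac1{2(r-1)}} .$$
Thus the compact set in Theorem 3.1 of HSW can be replaced by $\mathbb R^r$, and accuracy $\varepsilon$ then takes on the order of $\varepsilon^{-2+2/r}$ hidden units. This holds for each individual target, however smooth. On a fixed compact set, by contrast, logistic networks approximate the same targets faster than any power of $n$ (Mhaskar, 1996).

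Several of our tools are borrowed. The integral representation is that of Irie and Miyake (1988), in the averaged form of Murata (1996) and Candès (1999). We discretize it by the partial coloring method of Beck (1981) and Spencer (1985), in the version of Lovett and Meka (2015). Repeated thinning of the light atoms of a measure follows Matoušek (1996) and Siegel (2023). The lower bound uses the observation of Eldan and Shamir (2016) that a windowed network has its spectrum in thin tubes. The scale $n^{1/(r-1)}$ is familiar from ridge approximation on a ball (Maiorov, 1999). The main new step is a discretization that controls all distances from the origin at once and meets the lower bound exactly.

Section 2 fixes notation and Section 3 states the results. Section 4 comments on implementation and learning, and Section 5 concludes. All proofs are in the Mathematical Appendix.

## 2. BACKGROUND ON FUNCTION SPACES

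We write $|x|$ for the Euclidean norm and $\langle x\rangle\equiv(1+|x|^2)^{1/2}$. As in HSW, $C^\infty_\downarrow(\mathbb R^r)$ denotes the smooth functions all of whose derivatives, including that of order zero, decrease faster than any power of $|x|$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $n$ and $x$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**DEFINITION 2.1.** *For $f\in C^m(\mathbb R^r)$ put*
$$\|f\|_{m,\infty,a}\equiv\max_{|\alpha|\le m}\sup_{x\in\mathbb R^r}\langle x\rangle^{-a}|D^\alpha f(x)|\qquad(a\ge0),$$
$$\|f\|_{m,p,a}\equiv\Big(\sum_{|\alpha|\le m}\int_{\mathbb R^r}|D^\alpha f(x)|^p\langle x\rangle^{-r-ap}dx\Big)^{1/p}\qquad(a>0,\ p<\infty).$$
*We abbreviate $\|f\|_{m,\infty,0}$ to $\|f\|_m$. All these norms are infinite if $f\notin C^m(\mathbb R^r)$.* □

The norm $\|\cdot\|_m$ measures uniform closeness on the whole space. The norm $\|\cdot\|_{m,p,a}$ is the Sobolev norm for an input distribution with power tails, such as a multivariate Student distribution. Some weight is needed when $p<\infty$; see Wang and Qu (2022).

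**DEFINITION 2.2.** *For an integer $l\ge2$, let $M^l$ be the set of continuous $H:\mathbb R\to\mathbb R$ whose distributional derivatives $D^kH$, $0\le k\le l$, are measures with $\int\langle t\rangle^l\,|D^kH|<\infty$.* □

If $H\in M^l$, then $H\in C^{l-2}(\mathbb R)$ and $D^{l-1}H$ has bounded variation. Integrating from $\pm\infty$ shows that $|D^kH(t)|\le C\langle t\rangle^{-l}$ for $k\le l-1$.

Unless stated otherwise, $r\ge2$. For real $n>0$ and $a\ge0$ put
$$\kappa\equiv\frac r{2r-2},\qquad R_n\equiv n^{1/(r-1)},\qquad e_{n,a}(x)\equiv n^{-\kappa}\min\{1,\langle x\rangle/R_n\}^a .$$
Note that $n^{-\kappa}=R_n^{-r/2}=n^{-1/2}R_n^{-1/2}$.

## 3. MAIN RESULTS

Our first result bounds the error of a single network at every point of the input space.

**THEOREM 3.1.** *Let $H\ne0$ belong to $M^l$. Let the integer $m\ge0$ and the real number $a\ge0$ satisfy*
$$(2a+1)\,r<(r-1)(2l-2m-1).\tag{1}$$
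*For each $f\in C^\infty_\downarrow(\mathbb R^r)$ there are a constant $C$ and networks $g_n\in\Sigma_n(H)$, $n\ge1$, such that*
$$|D^\alpha f(x)-D^\alpha g_n(x)|\le C\,e_{n,a}(x)\qquad\text{for all }x\in\mathbb R^r,\ |\alpha|\le m.\tag{2}$$
□

For $a=0$, condition (1) says exactly that $l\ge m+2$. Further smoothness permits $a>0$. The same network is then more accurate inside the ball of radius $R_n$ and keeps the bound $Cn^{-\kappa}$ outside it.

Sigmoid functions do not belong to $M^l$, but a fixed number of them can often be combined into a member of $M^l$.

**DEFINITION 3.2.** *A continuous function $G$ is $l$-localizable if some finite linear combination of the functions $t\mapsto G(ut+v)$ is a nonzero member of $M^l$.* □

Theorem 3.1 holds for every $l$-localizable activation, since replacing $H$ by $G$ multiplies the number of units by a constant. The differencing device of HSW gives a convenient test.

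**LEMMA 3.3.** *If $G$ is continuous, $l\geq2$, and $D^lG$ is a nonzero measure with $\int\langle t\rangle^l|D^lG|<\infty$, then $G$ is $l$-localizable.* □

Hence the logistic, hyperbolic tangent, Gaussian, softplus and GELU activations are $l$-localizable for every $l\geq2$. So is the arctangent, by the lemma applied to its first difference. For all of these, (2) is available for every $m$ and $a$. The power $\max(t,0)^k$, $k\geq1$, is $(k+1)$-localizable, so the rectifier is covered for $m=0$.

The next result shows that no choice of activation does better, even if every unit has its own activation, chosen with knowledge of the target.

**THEOREM 3.4.** *Let $f\ne0$ belong to $L_2(\mathbb R^r)$ and let $N\ge0$. There is $c>0$ such that, for every $n\ge1$ and every $g(x)=\sum_{j=1}^nh_j(w_j\cdot x)$ with locally integrable $h_j$,*
$$\int_{\mathbb R^r}|f(x)-g(x)|^2\,\langle x/R_n\rangle^{-2N}dx\ge c .$$
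□

Together the two theorems give exact orders.

**COROLLARY 3.5.** *If $G$ is $(m+2)$-localizable, then for every nonzero $f\in C^\infty_\downarrow(\mathbb R^r)$,*
$$\inf_{g\in\Sigma_n(G)}\|f-g\|_m\asymp n^{-r/(2r-2)}.$$
□

**COROLLARY 3.6.** *Let $G$ be $l$-localizable and let (1) hold. Let $2\le p\le\infty$, with $a>0$ if $p<\infty$. Then for every nonzero $f\in C^\infty_\downarrow(\mathbb R^r)$,*
$$\inf_{g\in\Sigma_n(G)}\|f-g\|_{m,p,a}\asymp n^{-(r+2a)/(2r-2)}.$$
□

The lower bounds hold for each partial derivative separately. Approximating all derivatives up to order $m$ therefore has the same order of difficulty as approximating any one of them.

Condition (1) cannot be relaxed, except possibly to allow equality.

**THEOREM 3.7.** *Let $G(t)=\max(t,0)^{l-1}$ with $l\ge2$. Let $0\le m\le l-1$ and $a\ge0$ satisfy $(2a+1)r>(r-1)(2l-2m-1)$. Then for no nonzero $f\in C^\infty_\downarrow(\mathbb R^r)$ are there a constant $C$ and networks $g_n\in\Sigma_n(G)$ satisfying (2), even with weak derivatives and for almost every $x$.* □

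If no rate is required, the moment conditions and the extra smoothness can be dispensed with. HSW call $G$ *$l$-finite* if $G\in C^l(\mathbb R)$ and $0<\int|D^lG|<\infty$. The following consequence of Theorem 3.1 is a statement of the type proved by Ito (1994) and van Nuland (2024), for this class of activations.

**COROLLARY 3.8.** *Let $r\ge1$, let $G$ be $l$-finite, and let $0\le m\le l$. If $m=l$, suppose also that $D^lG$ is uniformly continuous. Then every $f\in C^m(\mathbb R^r)$ whose derivatives of orders $0,\dots,m$ vanish at infinity is a $\|\cdot\|_m$-limit of members of $\bigcup_n\Sigma_n(G)$. The additional assumption for $m=l$ cannot be omitted.* □

## 4. REMARKS ON IMPLEMENTATION AND LEARNING

The networks of Theorem 3.1 do not rely on large output weights. In our construction $\sum_j|\beta_j|$ is bounded independently of $n$, and the hidden weights and biases are $O(n^{1+a})$. The derivatives in (2) are those of the network itself, so they can be read from the augmented architecture described by HSW.

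The construction uses only finitely many derivatives of the target. For instance, it applies to compactly supported $f\in C^{2N}(\mathbb R^r)$ if the integer $N$ exceeds $r+l+a+1$.

Because (2) holds everywhere, one network has Sobolev error $O(n^{-\kappa})$ under all input distributions simultaneously. This is a statement about representation. We do not claim that any particular training method finds the weights.

The obstruction in Theorem 3.4 is specific to a single hidden layer. The function $\max(0,1-\sum_i|x_i|)$ is computed exactly by $2r+1$ rectifier units in two hidden layers. With one hidden layer its uniform error is at least $cn^{-\kappa}$, whatever the activation.

## 5. SUMMARY AND CONCLUDING REMARKS

For the common smooth activations, $n$ hidden units approximate a nonzero rapidly decreasing mapping and its derivatives on all of $\mathbb R^r$ with error of exact order $n^{-r/(2r-2)}$. A polynomial weight of order $a$ improves the exponent by exactly $a/(r-1)$. We have not settled the case of equality in (1), the exact weighted order for $p<2$, or the rates for $l$-finite activations without moments. Our constants depend on the target and on the dimension.

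## REFERENCES

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, **18**(19), 1–53.

Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930–945.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, **1**, 319–325.

Bourgain, J., Lindenstrauss, J., & Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, **162**, 73–141.

Candès, E.J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, **6**, 197–218.

Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. In *Conference on Learning Theory* (pp. 907–940).

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

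Hornik, K., Stinchcombe, M., & White, H. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, **3**, 551–560.

Hornik, K., Stinchcombe, M., White, H., & Auer, P. (1994). Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives. *Neural Computation*, **6**, 1262–1275.

Irie, B., & Miyake, S. (1988). Capabilities of three-layered perceptrons. In *IEEE International Conference on Neural Networks* (pp. I:641–648).

Ito, Y. (1992). Approximation of continuous functions on $\mathbb R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling. *Neural Networks*, **5**, 105–115.

Ito, Y. (1994). Differentiable approximation by means of the Radon transformation and its applications to neural networks. *Journal of Computational and Applied Mathematics*, **55**, 31–50.

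Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, **44**, 1573–1582.

Maiorov, V.E. (1999). On best approximation by ridge functions. *Journal of Approximation Theory*, **99**, 68–94.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, **13**, 593–601.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, **177**, 55–73.

Mhaskar, H.N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, **8**, 164–177.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, **9**, 947–956.

Neufeld, A., & Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

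Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Siegel, J.W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J.W., & Xu, J. (2020). Approximation rates for neural networks with general activation functions. *Neural Networks*, **128**, 313–321.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, **289**, 679–706.

van Nuland, T.D.H. (2024). Noncompact uniform universal approximation. *Neural Networks*, **173**, 106181.

Wang, M.-X., & Qu, Y. (2022). Approximation capabilities of neural networks on unbounded domains. *Neural Networks*, **145**, 56–67.

## MATHEMATICAL APPENDIX

We use the Fourier transform $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and write $\nu(h)$ for $\int h\,d\nu$. The following is the main partial coloring lemma of Lovett and Meka (2015).

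**LEMMA A.1.** *Let $v_1,v_2,\ldots\in\mathbb R^k$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le k/16$. Then there is $\xi\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\xi\cdot v_j|\le\lambda_j|v_j|$ for all $j$.* □

The published statement has finitely many vectors, and coordinates within an arbitrarily small distance of $\pm1$. The form above follows from it by compactness of the cube.

Let $\Theta\equiv\{(w,b):1\le|w|\le2,\ |b|\le1\}$, and let $\pi$ be the uniform probability measure on $\Theta$. For an integer $J\ge1$, a *$J$-profile* is a Lipschitz function $\phi$ on $\mathbb R$ such that $D^{J+1}\phi$ is a measure and
$$|\phi(t)|+|D\phi(t)|\le\langle t\rangle^{-2},\qquad\int\langle t\rangle^{J+1}|D^{J+1}\phi|\le1 .$$
We take $D^J\phi$ to be right continuous.

**LEMMA A.2.** *Let $a\ge0$ and $(2a+1)r<(r-1)(2J+1)$. Let $\phi_1,\dots,\phi_I$ be $J$-profiles, let $c_1,\dots,c_I$ be Borel functions on $\Theta$ bounded in absolute value by one, and put*
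$$\psi_{i,x}(w,b)\equiv c_i(w,b)\,\phi_i(w\cdot x+b).$$
*For each real $n>0$ there is a nonnegative measure $\nu$ on $\Theta$, of mass at most one and supported on at most $n$ points, such that*
$$|\nu(\psi_{i,x})-\pi(\psi_{i,x})|\le C\,e_{n,a}(x)\qquad\text{for all }i\text{ and all }x\in\mathbb R^r .$$
*The constant $C$ depends only on $r,J,a,I$.* □

**Proof.** All constants in this proof depend only on $r,J,a,I$. For $n$ below any fixed bound we may take $\nu=0$, so assume that $n$ is large.

Put $E_x(w,b)\equiv\langle w\cdot x+b\rangle^{-2}$. A fixed positive multiple of $\langle t\rangle^{-2}$ is a $J$-profile. After adding one index, we may therefore assume that a fixed multiple of $E_x$ is among the $\psi_{i,x}$. Every construction below is made for each $i$, and we drop this index.

Let $R\equiv(n/C_0)^{1/(r-1)}$, where $C_0\geq1$ is chosen in Step 2. By hypothesis we can fix $\gamma$ and $\delta$ with
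$$0<\gamma<\frac{r-1}r,\qquad 0<\delta\le\frac1{8r},\qquad\gamma\Big(J+\frac12\Big)=a+\frac12+\delta .$$
The letter $\rho$ runs over $1,2,4,\dots,\rho^*$, where $\rho^*$ is the least power of two that is at least $n$. Put $S_1\equiv\{|x|\le1\}$ and $S_\rho\equiv\{\rho/2<|x|\le\rho\}$ for $\rho>1$. Let $X\equiv\{|x|\le\rho^*\}$, and write
$$q=q(\rho)\equiv\min(\rho/R,\ R/\rho).$$

We record three elementary facts:
$$|\psi_x|\le E_x,\qquad\pi(E_x)\lesssim\langle x\rangle^{-1},\qquad E_{sx}\lesssim E_x\quad(s\ge1).\tag{A1}$$
The second holds because, under $\pi$, the variable $w\cdot x+b$ has a density bounded by $C/\langle x\rangle$. The third holds because $\langle w\cdot x+b\rangle\asymp\langle w\cdot x\rangle$ on $\Theta$.

*Step 1: Nets.* For $0<\varepsilon\le1$ there is a set $N(\rho,\varepsilon)\subset S_\rho$ with
$$\#N(\rho,\varepsilon)\lesssim\rho^{r-1}\varepsilon^{-r}\tag{A2}$$
such that each $x\in S_\rho$ has the form $(1+u)y+z$ with $y\in N(\rho,\varepsilon)$ and $|u|,|z|\le\varepsilon/10$. For $\rho=1$ take a Euclidean net. For $\rho>1$ combine $O(1/\varepsilon)$ radii with an $\varepsilon/(10\rho)$-net of the unit sphere. We fix one such $y$ for each $x$ and call it the representative of $x$. Note that (A2) contains $\rho^{r-1}$, where a Euclidean net would give $\rho^r$.

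Let $t=w\cdot y+b$ and $t'=w\cdot x+b$. Then $t'-t=u(t-b)+w\cdot z$, so
$$|t'-t|\le\varepsilon(|t|+3)/10\le\varepsilon\langle t\rangle/3 .\tag{A3}$$
Thus $\langle s\rangle\asymp\langle t\rangle$ for all $s$ between $t$ and $t'$. Consequently
$$E_x\lesssim E_y,\qquad|\psi_x-\psi_y|^2\lesssim\varepsilon^2E_y .\tag{A4}$$

*Step 2: Functions to be integrated exactly.* Let $\mu$ be the measure $\langle s\rangle^{J+1}|D^{J+1}\phi|(ds)$, whose mass is at most one. For $\rho\le R$ put $\varepsilon_\rho\equiv q^\gamma$. For each $y\in N(\rho,\varepsilon_\rho)$, writing $t=w\cdot y+b$, consider the following bounded Borel functions on $\Theta$:
$$E_y,\qquad c(w,b)\,w^\beta D^{|\beta|}\phi(t)\quad(|\beta|\le J),\qquad M_y\equiv\langle t\rangle^{-2}\mu\{s:|s-t|\le\varepsilon_\rho\langle t\rangle/3\}.$$
Let $V$ be the span of the constant function and all these functions, for all $\rho\le R$. Since $r-1-\gamma r>0$, (A2) gives
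$$\dim V\lesssim R^{r-1}\sum_{\rho\le R}q^{\,r-1-\gamma r}\lesssim R^{r-1},$$
with constants independent of $C_0$. Fix $C_0$ so that $\dim V\le n/64$.

Let $x\in S_\rho$, $\rho\le R$, have representative $y\in N(\rho,\varepsilon_\rho)$. Expand $\phi(t')$ about $t$ to order $J$. The remainder is at most $|t'-t|^J$ times the $|D^{J+1}\phi|$-measure of the closed interval between $t$ and $t'$. Since $t'-t=w\cdot(x-y)$, the Taylor polynomial multiplied by $c(w,b)$ is an element $v_x$ of $V$. By (A3), and because $\mu$ has mass at most one,
$$|\psi_x-v_x|^2\lesssim\varepsilon_\rho^{2J}M_y .\tag{A5}$$
By Fubini's theorem and the density bound used in (A1),
$$\pi(M_y)\lesssim\frac1\rho\int\mu(ds)\int_{|s-t|\le\varepsilon_\rho\langle t\rangle/3}\langle t\rangle^{-2}dt\lesssim\frac{\varepsilon_\rho}\rho .\tag{A6}$$

Call a finitely supported probability measure $\nu$ on $\Theta$ *admissible* if it agrees with $\pi$ on $V$ and, when $r\ge3$, also satisfies
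$$\nu(E_x)\le\pi(E_x)+R^{-5/4}\qquad(x\in X).\tag{A7}$$
We claim that, for admissible $\nu$ and $x\in S_\rho$,
$$\nu(E_x)\lesssim\rho^{-1}\quad(\rho\le R),\qquad\nu(E_x)\lesssim R^{-1}q^{2\delta}\quad(\rho>R).\tag{A8}$$
The first bound follows from (A4) and (A1), since $E_y\in V$.

Now let $\rho>R$. If $r=2$, the first bound and the last part of (A1) give $\nu(E_x)\lesssim1/R$. This suffices, because $q\ge R/(2n)=1/(2C_0)$. If $r\ge3$, (A7) gives $\nu(E_x)\lesssim R^{-1}(q+R^{-1/4})$. Here $q\ge R/(2n)\gtrsim R^{-r}$, so $R^{-1/4}\lesssim q^{1/(4r)}\le q^{2\delta}$. This proves (A8).

*Step 3: Chains.* If $\rho\le R$, put $\eta_\rho\equiv\varepsilon_\rho^{J+1/2}=q^{a+1/2+\delta}$. If $\rho>R$, put $\eta_\rho\equiv1$ and $v_x\equiv0$ for $x\in S_\rho$. Let $N_{\rho,j}\equiv N(\rho,2^{-j}\eta_\rho)$, and define
$$\mathcal H_{\rho,0}\equiv\{\psi_x-v_x:x\in N_{\rho,0}\},\qquad\mathcal H_{\rho,j}\equiv\{\psi_x-\psi_{x'}:x\in N_{\rho,j}\}\quad(j\ge1),$$
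where $x'$ is the representative of $x$ in $N_{\rho,j-1}$.

By telescoping, if $x\in N_{\rho,j}$ then $\psi_x$ is the sum of an element of $V$ and one element from each of $\mathcal H_{\rho,0},\dots,\mathcal H_{\rho,j}$. By (A2),
$$\#\mathcal H_{\rho,j}\lesssim n\,q^{-r(J+1)}2^{jr}.\tag{A9}$$
For admissible $\nu$ and $h\in\mathcal H_{\rho,j}$ we have
$$\nu(h^2)^{1/2}\lesssim2^{-j}q^\delta R^{-1/2}\min(1,\rho/R)^a .\tag{A10}$$
Indeed, let $\rho\le R$. For $j=0$ use (A5), (A6) and $M_y\in V$; for $j\ge1$ use (A4) and (A8). Both give the bound $C2^{-j}\eta_\rho\rho^{-1/2}=C2^{-j}q^{a+\delta}R^{-1/2}$. For $\rho>R$, use $\psi_x^2\le E_x$, (A4) and (A8).

*Step 4: Thinning.* Let $\nu$ be admissible with exactly $k>n$ atoms. We construct a probability measure $\nu'$ with at most $7k/8$ atoms that agrees with $\pi$ on $V$ and satisfies
$$|\nu'(\psi_x)-\nu(\psi_x)|\lesssim k^{-1/2}R^{-1/2}\min(1,\rho/R)^a\qquad(x\in S_\rho).\tag{A11}$$

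Let $\theta_1,\dots,\theta_{k'}$ be the $k'=\lceil k/2\rceil$ lightest atoms. Their masses $p_s$ are at most $2/k$. Associate with a function $h$ the vector $(p_sh(\theta_s))_{s\le k'}$. Its length is at most $(2/k)^{1/2}\nu(h^2)^{1/2}$.

Assign the threshold $\lambda=0$ to each element of a basis of $V$, and the threshold $\lambda=Aq^{-\delta}2^{j/2}$ to each element of $\mathcal H_{\rho,j}$. The values of $q$ lie in two geometric sequences of ratio $1/2$ in $(0,1]$. By (A9), a sufficiently large constant $A$ therefore gives
$$\sum e^{-\lambda^2/16}\le\frac n{64}+Cn\sum_{\rho,j}q^{-r(J+1)}2^{jr}\exp\big(-A^2q^{-2\delta}2^j/16\big)\le\frac n{32}\le\frac{k'}{16}.$$

Take $\xi$ from Lemma A.1. After replacing $\xi$ by $-\xi$ if necessary, at least $k'/4\ge k/8$ of its coordinates equal $-1$. Define $\nu'$ by changing each $p_s$ to $p_s(1+\xi_s)$ and leaving the other masses alone. Then $\nu'$ is nonnegative and has at most $7k/8$ atoms. It agrees with $\nu$ on $V$, and in particular has mass one. For $h\in\mathcal H_{\rho,j}$, (A10) gives
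$$|\nu'(h)-\nu(h)|\lesssim2^{-j/2}k^{-1/2}R^{-1/2}\min(1,\rho/R)^a .$$
Summing along the chains proves (A11) on $\bigcup_jN_{\rho,j}$. This set is dense in $S_\rho$, and $|\psi_x-\psi_y|\le2|x-y|$, so (A11) holds throughout $S_\rho$.

*Step 5: Iteration.* The mean of a bounded Borel map into a finite-dimensional space lies in the convex hull of its range. Hence some finitely supported probability measure agrees with $\pi$ on $V$ and on the functions $\psi_y$, for $y$ in any prescribed finite subset of $X$. Taking this subset sufficiently fine, we obtain an admissible $\nu_0$ with $|\nu_0(\psi_x)-\pi(\psi_x)|\le e_{n,a}(x)$ on $X$.

Apply Step 4 repeatedly while more than $n$ atoms remain. The numbers $k$ to which it is applied exceed $n$ and decrease at least geometrically, so $\sum k^{-1/2}\lesssim n^{-1/2}$. Since $\rho\asymp\langle x\rangle$ on $S_\rho$ and $R\asymp R_n$, every measure $\nu$ produced satisfies
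$$|\nu(\psi_x)-\pi(\psi_x)|\le C_1e_{n,a}(x)\qquad(x\in X),\tag{A12}$$
with $C_1$ independent of $n$ and of the number of steps.

In particular, $|\nu(E_x)-\pi(E_x)|\lesssim R^{-r/2}$ on $X$. When $r\ge3$ and $n$ is large, this implies (A7). By induction, each new measure is therefore admissible, and the process continues until at most $n$ atoms remain.

Finally, let $|x|>\rho^*$ and put $y=\rho^*x/|x|$. By (A1), (A12) and $\kappa\le1$,
$$|\nu(\psi_x)-\pi(\psi_x)|\lesssim\nu(E_y)+\pi(E_y)\lesssim n^{-1}+n^{-\kappa}\lesssim n^{-\kappa}=e_{n,a}(x).$$
□

**Proof of Theorem 3.1.** Put $J=l-m-1$. By (1), $J\ge1$ and the hypothesis of Lemma A.2 holds.

*Step 1: Integral representation.* Since $H$ is real, integrable and nonzero, $\hat H$ is continuous and does not vanish identically on $(0,\infty)$. Choose a smooth complex function $\chi$ with compact support in $(0,\infty)$ such that $(2\pi)^r\int\chi(\tau)\hat H(\tau)\tau^{-r}d\tau=1$. Set
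$$c(w,b)\equiv\operatorname{Re}\int\chi(\tau)\hat f(\tau w)e^{-i\tau b}d\tau .$$
Integration by parts in $\tau$ gives, for every integer $N\geq0$,
$$|c(w,b)|\le C_N\langle w\rangle^{-N}\langle b\rangle^{-N}.\tag{A13}$$
We need this only for one $N>r+l+a+1$. For that $N$ it also holds when $f\in C^{2N}(\mathbb R^r)$ has compact support.

We have $\int H(w\cdot x+b)e^{-i\tau b}db=\hat H(\tau)e^{i\tau w\cdot x}$. Fubini's theorem and Fourier inversion in $w$ therefore give
$$f(x)=\iint c(w,b)H(w\cdot x+b)\,db\,dw .$$
By (A13), this may be differentiated $m$ times under the integral.

*Step 2: Dyadic blocks.* For $j\in\mathbb Z$ and $k\ge0$, let $A_{jk}$ be the set on which $2^j\le|w|<2^{j+1}$ and $2^{k-1}<|b|\le2^k$. When $k=0$, replace the second condition by $|b|\le1$. Let $f_{jk}$ be the part of the integral over $A_{jk}$, and put $c_{jk}(w,b)\equiv(c1_{A_{jk}})(2^jw,2^kb)$. With $y=2^{j-k}x$,
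$$D^\alpha f_{jk}(x)=\operatorname{vol}(\Theta)\,2^{jr+k+j|\alpha|}\int_\Theta c_{jk}(w,b)\,w^\alpha\,(D^{|\alpha|}H)\big(2^k(w\cdot y+b)\big)\,d\pi .\tag{A14}$$

Write $j^+=\max(j,0)$. By (A13), $|c_{jk}w^\alpha|\lesssim2^{-N(j^++k)}$ on $\Theta$. Since $|\alpha|+J+1\le l$, the function $t\mapsto C^{-1}2^{-kJ}(D^{|\alpha|}H)(2^kt)$ is a $J$-profile, for a constant $C$ independent of $k$.

*Step 3: Allocation of units.* Let $n_{jk}\equiv c_0\,n\,2^{-(|j|+k)/(1+a)}$, where $c_0\in(0,1)$ is chosen so that $\sum n_{jk}=n$. Apply Lemma A.2 with $n_{jk}$ to the normalized integrands in (A14), for all $|\alpha|\le m$ at once.

Replacing $\pi$ by the resulting measure in the formula for $f_{jk}$ gives a network $g_{jk}$ with at most $n_{jk}$ units. Its derivatives are given by the same replacement in (A14). It is zero when $n_{jk}<1$. Hence $g_n\equiv\sum g_{jk}$ belongs to $\Sigma_n(H)$.

For $0<s\le1$ we have $e_{sn,a}\le s^{-1-a}e_{n,a}$. Also $e_{n,a}(y)\le2^{aj^+}e_{n,a}(x)$. It follows that
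$$|D^\alpha f(x)-D^\alpha g_n(x)|\lesssim e_{n,a}(x)\sum_{j\in\mathbb Z}\sum_{k\ge0}2^{\,jr+|j|+(m+a-N)j^+}\,2^{(J+2-N)k}.$$
The sum over $j<0$ converges because $r\ge2$. The remaining sums converge by the choice of $N$. □

**Proof of Lemma 3.3.** Let $\Delta u(t)=u(t+1)-u(t)$. Let $B_j$ be the $j$-fold convolution power of the indicator of $[-1,0]$, with $B_0$ the unit mass at zero. For $H=\Delta^lG$,
$$D^kH=\Delta^k(B_{l-k}*D^lG),\qquad0\le k\le l.\tag{A15}$$
Thus $H\in M^l$. The transform $\hat B_l$ has only isolated zeros, while the transform of $D^lG$ is continuous and not identically zero. Hence $H\ne0$. □

**Proof of Theorem 3.4.** We may assume that the integral is finite, so that $g$ is a tempered distribution. We may also assume that every $w_j\ne0$, since a constant term can be assigned any direction. Let $L$ be the union of the lines $\mathbb Rw_j$.

Given $\xi_0\notin L$, choose $v_j\perp w_j$ with $v_j\cdot\xi_0\ne0$. Then $\prod_j(v_j\cdot\nabla)g=0$ as a distribution, so $\prod_j(v_j\cdot\xi)\,\hat g=0$. Therefore $\hat g$ vanishes near $\xi_0$, and it is supported in $L$.

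Fix $\Phi\in C^\infty_\downarrow(\mathbb R^r)$ with $\Phi(0)=1$ and $\hat\Phi$ supported in the unit ball. Put $R=AR_n$, where $A\ge1$, and $\Phi_R(x)=\Phi(x/R)$. Then $\Phi_Rg$ belongs to $L_2$, and its transform is supported in the closed $1/R$-neighborhood $T$ of $L$. Let $P$ be the orthogonal projection onto the functions in $L_2$ whose transforms vanish off $T$. Then
$$\|\Phi_R(f-g)\|_{L_2}\ge\|f\|_{L_2}-\|Pf\|_{L_2}-\|f-\Phi_Rf\|_{L_2}.$$

The part of $T$ in the ball of radius $M$ about the origin has volume at most $CMnR^{1-r}=CMA^{1-r}$. Choosing first $M$ and then $A$ large, depending only on $f$, gives $\|Pf\|_{L_2}\le\|f\|_{L_2}/4$. Since $R\ge A$, dominated convergence also gives $\|f-\Phi_Rf\|_{L_2}\le\|f\|_{L_2}/4$ for large $A$.

Thus $\|\Phi_R(f-g)\|_{L_2}\ge\|f\|_{L_2}/2$. The theorem follows from $|\Phi_R(x)|\le CA^N\langle x/R_n\rangle^{-N}$. □

**Proof of Corollaries 3.5 and 3.6.** The first is the case $p=\infty$, $a=0$ of the second. The asserted order equals $R_n^{-a-r/2}$.

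For $p=\infty$ the upper bound is immediate from (2). For $p<\infty$, apply (2) with some $a'>a$ that still satisfies (1), and use
$$\int\min\{1,\langle x\rangle/R_n\}^{a'p}\langle x\rangle^{-r-ap}dx\lesssim R_n^{-ap}.$$

For the lower bound, let $1/s=1/2-1/p$ and $N>a+r$. Theorem 3.4 and Hölder's inequality give
$$\sqrt c\le\|f-g\|_{0,p,a}\,\big\|\langle x\rangle^{a+r/p}\langle x/R_n\rangle^{-N}\big\|_{L_s}\lesssim R_n^{a+r/2}\|f-g\|_{0,p,a}.$$
The same argument applies to each pair $D^\alpha f$, $D^\alpha g$. Indeed, $D^\alpha f\ne0$, and $D^\alpha g$ is annihilated by the operators $\prod_j(v_j\cdot\nabla)$, which is the only structural property of $g$ used in proving Theorem 3.4. □

**Proof of Theorem 3.7.** We adapt the spherical harmonic argument of Bourgain, Lindenstrauss, and Milman (1989). Put
$$J=l-m-1\ge0,\qquad\sigma=\frac{r+2J+1}2,\qquad K(t)=\tfrac12t^J\operatorname{sign}t .$$
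We work with functions of parity $(-1)^{J+1}$ on the unit sphere $\mathbb S^r\subset\mathbb R^{r+1}$, and with the self-adjoint operator $\mathcal K\chi(\theta)=\int K(\theta\cdot u)\chi(u)\,du$.

By the Funk–Hecke formula, $\mathcal K$ multiplies spherical harmonics of degree $k\equiv J+1\pmod2$ by a fixed nonzero constant times
$$\Big[\Gamma\Big(\frac{J-k+2}2\Big)\,\Gamma\Big(\frac{J+k+r+1}2\Big)\Big]^{-1}$$
(compare Bach, 2017, Appendix D). These numbers are nonzero, with absolute value of order $(1+k)^{-\sigma}$. Every smooth $\psi$ of our parity is therefore $\mathcal K\chi$ for a smooth $\chi$ with $\|\chi\|_{L_2}\lesssim\|\psi\|_{W_2^\sigma}$.

Let $g\in\Sigma_n(G)$, $F=\partial_1^mf\ne0$ and $h=\partial_1^mg$. For $u=(u_0,u')\in\mathbb S^r$ with $u_0>0$, define $\tilde F(u)=u_0^JF(u'/u_0)$, and extend it by parity. Define $\tilde h$ likewise. Since $F$ is rapidly decreasing, $\tilde F$ is smooth, so $\tilde F=\mathcal K\Xi$ for a smooth $\Xi\ne0$. Since $t^J1_{t>0}=K(t)+t^J/2$ for $t\neq0$, almost everywhere
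$$\tilde h(u)=\sum_{j=1}^n\beta_j'K(\theta_j\cdot u)+Q(u)\operatorname{sign}u_0 ,$$
where $\theta_j\in\mathbb S^r$ and $Q$ is a homogeneous polynomial of degree $J$.

Fix a cap on which $\Xi$ has one sign and is bounded away from zero. Choose it disjoint from its antipode and away from the poles $\pm e_0$, where $e_0=(1,0,\dots,0)$. It contains $4n$ disjoint caps of radius of order $n^{-1/r}$, and at least $2n$ of these contain none of the points $\pm\theta_j$. Put a rescaled nonnegative smooth bump of height one on each of the latter, and extend their sum by parity. The resulting function $\psi=\mathcal K\chi$ satisfies
$$\Big|\int\tilde F\chi\Big|=\Big|\int\Xi\psi\Big|\gtrsim1,\qquad\|\chi\|_{L_2}\lesssim n^{\sigma/r}.$$

On the other hand, $\int\tilde h\chi=0$. The terms $K(\theta_j\cdot u)$ contribute $\psi(\theta_j)=0$. For the last term, regard $\mathcal K\chi$ as a homogeneous function of $\theta\in\mathbb R^{r+1}$. It vanishes near $e_0$, and its derivatives of order $J$ at $e_0$ are $\frac12J!\int u^\beta\operatorname{sign}(u_0)\chi(u)\,du$, $|\beta|=J$. These integrals therefore vanish.

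The Cauchy–Schwarz inequality and the substitution $u=(1,x)/\langle x\rangle$ now give
$$n^{-2\sigma/r}\lesssim\|\tilde F-\tilde h\|_{L_2}^2=2\int_{\mathbb R^r}|F-h|^2\langle x\rangle^{-2J-r-1}dx .$$

Suppose that (2) holds. Decreasing $a$ preserves (2), so we may assume $a<J+1/2$ while retaining $(2a+1)r>(r-1)(2J+1)$. For $g=g_n$, the last integral is then $O(n^{-(r+2a)/(r-1)})$. This is a contradiction, because
$$\frac{r+2a}{r-1}=1+\frac{2a+1}{r-1}>1+\frac{2J+1}r=\frac{2\sigma}r .$$
□

**Proof of Corollary 3.8.** Let $H=\Delta^lG$. As in (A15), $H\ne0$ and $D^kH\in L_1(\mathbb R)$ for $k\le l$. For $k\le m$ these derivatives are bounded and uniformly continuous. If $k<l$, this follows from integrability of the next derivative. If $k=m=l$, it follows from the additional assumption.

Translation of $H$ is thus continuous in $\|\cdot\|_m$. Hence $H*u$ is a $\|\cdot\|_m$-limit of linear combinations of translates of $H$, for every $u\in L_1(\mathbb R)$.

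Choose a real nonzero $K\in C^\infty_\downarrow(\mathbb R)$ whose transform has compact support in $\{\hat H\ne0\}$. Wiener's division lemma states that such a function has the form $K=H*u$ with $u\in L_1(\mathbb R)$, and we may take $u$ real. Every network with activation $K$ is therefore a $\|\cdot\|_m$-limit of networks with activation $G$.

For $r\ge2$, Theorem 3.1 applied to $K$ now covers all smooth compactly supported $f$. These are $\|\cdot\|_m$-dense among the stated targets. For $r=1$, approximate $f(x_1)e^{-x_2^2}$ on $\mathbb R^2$ and set $x_2=0$.

For the last assertion, take a nonzero smooth $\zeta$ supported in $(-1,1)$ and put
$$G(t)=\sum_{k\ge3}k\,2^{-km}\zeta\big(2^k(t-k!)\big).$$
This function is smooth and its derivatives of orders $0,\dots,m$ are integrable, so it is $m$-finite.

Let $g$ be a nonconstant network with this activation. Merge identical units, delete those with zero output weight, and restrict $g$ to a generic line. The restriction is a constant plus a nonempty sum $\sum_j\beta_jG(u_jt+v_j)$, with $\beta_ju_j\ne0$ and distinct pairs $(u_j,v_j)$.

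On the interval $|u_1t+v_1-k!|<2^{-k}$, the argument of any other unit is $k!+v_j-v_1+o(1)$ if $u_j=u_1$, and $(u_j/u_1)k!+O(1)$ otherwise. For large $k$ these arguments lie outside the support of $G$. The $m$th derivative of the sum therefore reaches size of order $k$ on this interval, and $\|g\|_m=\infty$. So only constant networks have finite norm, and they cannot approximate a nonzero target that vanishes at infinity. □
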